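# A MAJORANT PROOF OF STOCHASTIC REGULARITY FOR OPTIMAL CONTROL PROBLEMS CONSTRAINED BY STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regularity theorem of Chen, Quarteroni and Rozza for distributed optimal control of the Stokes equations, without control constraints, where the scalar viscosity and the Neumann data depend on finitely many random parameters. Under their growth assumption on the derivatives of the data, we recover their estimate for all mixed derivatives of the optimal solution, with the same constants. When the growth rates do not depend on the parameter, we also recover their region of analyticity. The Taylor series of the solution is written as a geometric series and majorized by an explicit function of one variable. No differentiated optimality system and no induction over multi-indices is needed. The required stability estimates are proved directly from those of the uncontrolled Stokes problem.

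**Key words.** stochastic optimal control, Stokes equations, stochastic regularity, method of majorants, Neumann series

**AMS subject classifications.** 35Q30, 35R60, 49N10, 65C30

## 1. Introduction

Polynomial approximation of a partial differential equation with random inputs is efficient when the solution depends smoothly on the random parameters. In high dimensions this smoothness has to be quantified, with an individual rate for each parameter. For optimal control problems constrained by Stokes equations, this was done by Chen, Quarteroni and Rozza [4, Theorems 4.1 and 4.2]. They bound every mixed derivative of the state, control and adjoint variables, and deduce an analytic extension to an explicit complex region. This is the main theoretical result of [4], and the convergence rates stated there for stochastic collocation and reduced basis approximation rest on it.

Two strategies are commonly used for results of this type; see the discussion in [9]. The first is induction on the order of differentiation, used for affine coefficients in [5] and still standard [13]. The results closest to [4] are those of Beck, Tempone, Nobile and Tamellini [2] for diffusion problems and of Kunoth and Schwab [11] for control problems, where the rate $1/\log 2$ already appears. Even in its most economical form, this argument has four steps: differentiate the equation to arbitrary order, derive a recursive inequality over multi-indices, collapse it by a binomial identity, and verify a proposed bound by induction.

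The second strategy is holomorphic extension followed by Cauchy's inequalities [6, 7]. It gives analyticity quickly. On the region considered in [4], however, Cauchy's inequalities lose a factor depending on the dimension $N$. For the derivative of order $(1,\dots,1)$ they produce $N^N$ where the theorem requires $N!$.

In this paper we replace the induction by a closed formula. After freezing the optimality system at one parameter value, the solution satisfies $(I+\delta T)U=W$, where $\delta$ is a scalar function and $\|T\|\le1$. The assumption of [4] says that $\delta$ and $W$ are majorized by $e^s-1$ and $M/(1-s)$, for a single linear form $s$ in the parameters. Hence
$$U=\sum_{j\ge0}(-\delta T)^jW\quad\text{is majorized by}\quad\frac{M}{(1-s)(2-e^s)},$$
and the theorem, including its constant, is read off from the right-hand side.

The tools are classical. Majorants go back to Cauchy [10, Chapter 3], Neumann series have long been used for random coefficients [1], and elimination of the state from a control problem is standard [12]. Our contribution is to combine them into a short and complete proof. No lemma of [4] is used, and the only result on partial differential equations that we import is the well-posedness of the deterministic Stokes problem.

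Section 2 fixes the problem. Section 3 proves two stability estimates, section 4 proves the regularity theorems, and section 5 contains concluding remarks. Numbers of equations and theorems in [4] refer to the report version.

## 2. Problem statement

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. Its boundary consists of a Dirichlet part $\partial D_D$ of positive measure and a Neumann part $\partial D_N$. Set
$$V=\{\mathbf v\in H^1(D)^d:\mathbf v=\mathbf 0\text{ on }\partial D_D\},\qquad Q=\Big\{q\in L^2(D):\int_Dq\,dx=0\Big\},$$
and $L=G=L^2(D)^d$, $H=L^2(\partial D_N)^d$. We write $(\cdot,\cdot)$ for $L^2$ inner products. The space $V$ carries the $H^1$ norm, either the Hilbert norm or the sum of the norms of the components. In both cases $\|\mathbf v\|_L\le\|\mathbf v\|_V$ and $\|\nabla\mathbf v\|_{L^2}\le\|\mathbf v\|_V$.

### 2.1. Stochastic Stokes equations

The random parameter $y$ ranges over a product $\Gamma\subset\mathbb R^N$ of nondegenerate intervals, possibly unbounded, and $\bar y\in\Gamma$ is a reference value. The random inputs are the Neumann data $\mathbf h:\Gamma\to H$ and the viscosity $\nu:\Gamma\to[\nu_{min},\nu_{max}]$, where $0<\nu_{min}\le\nu_{max}<\infty$. Define
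$$a(\mathbf w,\mathbf v;y)=\nu(y)(\nabla\mathbf w,\nabla\mathbf v),\qquad b(\mathbf v,q)=-(\nabla\cdot\mathbf v,q),$$
and $V_0=\{\mathbf v\in V:b(\mathbf v,q)=0\ \forall q\in Q\}$. As in [4], let $\alpha_a,\gamma_a,\beta_b,C_P,C_T$ be any positive constants such that, for all $y\in\Gamma$,
$$\begin{gathered}
|a(\mathbf w,\mathbf v;y)|\le\gamma_a\|\mathbf w\|_V\|\mathbf v\|_V\ \text{ on }V\times V,\qquad a(\mathbf v,\mathbf v;y)\ge\alpha_a\|\mathbf v\|_V^2\ \text{ on }V_0,\\
\sup_{\mathbf v\ne\mathbf 0}\frac{b(\mathbf v,q)}{\|\mathbf v\|_V}\ge\beta_b\|q\|_Q,\qquad\|\mathbf v\|_L\le C_P\|\mathbf v\|_V,\qquad\|\mathbf v\|_H\le C_T\|\mathbf v\|_V .
\end{gathered}\tag{2.1}$$
Put $\kappa=\gamma_a/\beta_b$. Then
$$\beta_b\le1,\qquad\alpha_a\le\gamma_a\le\kappa,\qquad\nu(\bar y)/\nu(y)\le\gamma_a/\alpha_a.\tag{2.2}$$
For the first inequality, take $q=\Delta\psi$ with $0\ne\psi\in C_c^\infty(D)$. Integration by parts gives $|b(\mathbf v,q)|=|(\nabla\mathbf v,\nabla^2\psi)|\le\|\mathbf v\|_V\|q\|_Q$. The others follow by evaluating $a$ on a nonzero element of $V_0$.

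We use the classical Stokes estimate [3], [8, Theorem 2.34]. For $\ell\in V'$ and $\chi\in Q$, the problem
$$a(\mathbf w,\mathbf v;y)+b(\mathbf v,\pi)=\ell(\mathbf v)\quad\forall\mathbf v\in V,\qquad b(\mathbf w,q)=(\chi,q)\quad\forall q\in Q\tag{2.3}$$
has a unique solution $\{\mathbf w,\pi\}\in V\times Q$, and
$$\|\mathbf w\|_V\le\frac{\|\ell\|_{V'}}{\alpha_a}+\Big(\frac1{\beta_b}+\frac\kappa{\alpha_a}\Big)\|\chi\|_Q,\qquad\|\pi\|_Q\le\frac{\|\ell\|_{V'}}{\beta_b}+\kappa\|\mathbf w\|_V.\tag{2.4}$$
Consequently $\|\mathbf w\|_V+\|\pi\|_Q\le\sigma_1\|\ell\|_{V'}+\sigma_2\|\chi\|_Q$, where
$$\sigma_1=\frac{1+\kappa}{\alpha_a}+\frac1{\beta_b},\qquad\sigma_2=(1+\kappa)\Big(\frac1{\beta_b}+\frac\kappa{\alpha_a}\Big).\tag{2.5}$$
When $\chi=0$ we call $\{\mathbf w,\pi\}$ the *Stokes solution with load* $\ell$.

### 2.2. Constrained optimal control problem

Given $\alpha>0$ and observations $\{\mathbf u_d,p_d\}\in L\times Q$, one minimizes the expectation of
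$$\tfrac12\|\mathbf u-\mathbf u_d\|_L^2+\tfrac12\|p-p_d\|_Q^2+\tfrac\alpha2\|\mathbf f\|_G^2,$$
where $\{\mathbf u,p\}$ is the Stokes solution with load $(\mathbf f,\cdot)+(\mathbf h,\cdot)_{\partial D_N}$. As in [4, section 4], the control depends on $y$ and ranges over the whole space $G$. The regularity theorems concern the solution $U(y)=\{\mathbf u,p,\mathbf f,\mathbf u^a,p^a\}$ of the optimality system [4, (4.4)],
$$\left\{\begin{aligned}
(\mathbf u,\mathbf v)+a(\mathbf u^a,\mathbf v;y)+b(\mathbf v,p^a)&=\ell_1(\mathbf v)&&\forall\mathbf v\in V,\\
(p,q)+b(\mathbf u^a,q)&=(\chi,q)&&\forall q\in Q,\\
\alpha(\mathbf f,\mathbf g)-(\mathbf u^a,\mathbf g)&=0&&\forall\mathbf g\in G,\\
a(\mathbf u,\mathbf v;y)+b(\mathbf v,p)-(\mathbf f,\mathbf v)&=\ell_2(\mathbf v)&&\forall\mathbf v\in V,\\
b(\mathbf u,q)&=0&&\forall q\in Q,
\end{aligned}\right.\tag{2.6}$$
with $\ell_1=(\mathbf u_d,\cdot)$, $\chi=p_d$ and $\ell_2=(\mathbf h(y),\cdot)_{\partial D_N}$. By the last equation, solutions lie in $X=V_0\times Q\times G\times V\times Q$. We use the norm of [4],
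$$\|U\|_X=\|\mathbf u\|_V+\|p\|_Q+\sqrt\alpha\,\|\mathbf f\|_G+\|\mathbf u^a\|_V+\|p^a\|_Q,$$
and write $\|\{\mathbf u_d,p_d\}\|_{L\times Q}=\|\mathbf u_d\|_L+\|p_d\|_Q$.

## 3. Uniqueness and stability estimates

The theorem of [4] is stated in terms of the following constants [4, (3.16), (3.19)–(3.24), (4.1)]:
$$\begin{gathered}
\epsilon=\frac16\min\Big\{\frac{\alpha_a^2\alpha}{C_P^2},1\Big\},\qquad k_{11}=\frac{1+\kappa^2}{\alpha_a^2},\qquad\frac1\beta=\kappa k_{11}+\max\{k_{11},\ \kappa^2k_{11}+\beta_b^{-2}\},\\
C_\alpha=\Big(\frac1\epsilon+\frac{1+\epsilon}{\epsilon\beta}\Big)\max\{C_P,1\},\qquad C_\beta=\frac{1+\epsilon}{\epsilon\beta}\Big(1+\frac1\beta\Big)C_T,\qquad C_{\alpha,\beta}=\max\{C_\alpha,C_\beta\}.
\end{gathered}\tag{3.1}$$
The formula for $\beta$ originates in [14]. Here it is only a definition, and no inf-sup property of $\beta$ is assumed. Throughout this section $y\in\Gamma$ is fixed.

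**LEMMA 3.1.** *For all $\ell_1,\ell_2\in V'$ and $\chi\in Q$, system (2.6) has a unique solution $R(\ell_1,\chi,\ell_2)\in X$. If $\{\mathbf u_*,p_*\}$ is the Stokes solution with load $\ell_2$, then*
$$\|R(\ell_1,\chi,\ell_2)\|_X\le\frac{2+\sigma_1+\sigma_2}{3\epsilon}\,\eta,\qquad\eta:=\|\ell_1\|_{V'}+\|\chi\|_Q+\|\mathbf u_*\|_V+\|p_*\|_Q.\tag{3.2}$$

*Proof.* For $\mathbf g\in G$, let $\{\mathbf u_{\mathbf g},p_{\mathbf g}\}$ be the Stokes solution with load $(\mathbf g,\cdot)$. Given $\mathbf f$, the last two equations of (2.6) say that $\mathbf u=\mathbf u_*+\mathbf u_{\mathbf f}$ and $p=p_*+p_{\mathbf f}$. The first two then form a problem of type (2.3), which determines $\{\mathbf u^a,p^a\}$. Testing them with $\{\mathbf u_{\mathbf g},p_{\mathbf g}\}$ gives
$$(\mathbf u^a,\mathbf g)=a(\mathbf u_{\mathbf g},\mathbf u^a;y)+b(\mathbf u^a,p_{\mathbf g})=\ell_1(\mathbf u_{\mathbf g})-(\mathbf u,\mathbf u_{\mathbf g})+(\chi-p,p_{\mathbf g}).$$
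The third equation is therefore equivalent to
$$\alpha(\mathbf f,\mathbf g)+(\mathbf u_{\mathbf f},\mathbf u_{\mathbf g})+(p_{\mathbf f},p_{\mathbf g})=\ell_1(\mathbf u_{\mathbf g})-(\mathbf u_*,\mathbf u_{\mathbf g})+(\chi-p_*,p_{\mathbf g})\quad\forall\mathbf g\in G.\tag{3.3}$$
The left-hand side is an inner product whose norm $\|\cdot\|_E$ is equivalent to that of $G$. The Riesz representation theorem gives a unique $\mathbf f$.

Let $\mu=\max\{1,C_P/(\alpha_a\sqrt\alpha)\}$, so that $\mu^2=1/(6\epsilon)$. By (2.4), $\|\mathbf u_{\mathbf f}\|_V\le\mu\|\mathbf f\|_E$. Each of $\|\mathbf u_{\mathbf f}\|_L$, $\|p_{\mathbf f}\|_Q$ and $\sqrt\alpha\|\mathbf f\|_G$ is at most $\|\mathbf f\|_E$. Taking $\mathbf g=\mathbf f$ in (3.3) yields $\|\mathbf f\|_E\le\mu\eta$, and hence
$$\|\mathbf u\|_V+\|p\|_Q+\sqrt\alpha\|\mathbf f\|_G\le4\mu^2\eta.$$
The data $\ell_1-(\mathbf u,\cdot)$ and $\chi-p$ of the adjoint problem each have norm at most $(1+\mu)\eta\le2\mu^2\eta$. Thus $\|\mathbf u^a\|_V+\|p^a\|_Q\le2(\sigma_1+\sigma_2)\mu^2\eta$. Adding the two bounds gives (3.2). ∎

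Define linear operators $S:L\times Q\times H\to X$ and $T:X\to X$ by
$$\begin{aligned}
S(\mathbf u_d,p_d,\mathbf h)&=R\big((\mathbf u_d,\cdot),\ p_d,\ (\mathbf h,\cdot)_{\partial D_N}\big),\\
T\{\mathbf w,\pi,\mathbf g,\mathbf w^a,\pi^a\}&=C_{\alpha,\beta}^{-1}\,R\big(a(\mathbf w^a,\cdot\,;\bar y),\ 0,\ a(\mathbf w,\cdot\,;\bar y)\big).
\end{aligned}$$

**LEMMA 3.2.** *For all data in $L\times Q\times H$,*
$$\|S(\mathbf u_d,p_d,\mathbf h)\|_X\le C_\alpha\|\{\mathbf u_d,p_d\}\|_{L\times Q}+C_\beta\|\mathbf h\|_H,\qquad\|T\|\le\frac1{\epsilon\beta C_{\alpha,\beta}}\le1.\tag{3.4}$$

*Proof.* We first compare constants. Let $\lambda=\max\{\gamma_a,\gamma_a/\alpha_a\}\ge1$ and $P=1+\kappa+\kappa^2+\kappa^3$. By (3.1), $1/\beta\ge\kappa P/\alpha_a^2+\beta_b^{-2}$. By (2.2), $1\le1/\beta_b\le\kappa/\alpha_a$ and $\lambda\le(\kappa/\alpha_a)\max\{1,\kappa\}$. Hence $\sigma_1\le1/\beta$ and
$$\lambda(2+\sigma_1+\sigma_2)\le\frac{\kappa}{\alpha_a^2}\max\{1,\kappa\}(1+6\kappa+2\kappa^2)\le\frac{3\kappa P}{\alpha_a^2}\le\frac3\beta.$$
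The middle inequality holds because $3P-\max\{1,\kappa\}(1+6\kappa+2\kappa^2)$ equals $(1-\kappa)(2-\kappa)+3\kappa^3>0$ for $\kappa\le1$, and $3+\kappa(\kappa-1)(\kappa-2)>0$ for $\kappa\ge1$. So the bound in (3.2) is at most $\eta/(\lambda\epsilon\beta)$.

For $S$ we have $\eta\le\|\{\mathbf u_d,p_d\}\|_{L\times Q}+\sigma_1C_T\|\mathbf h\|_H$. The first claim follows, since $C_\alpha\ge1/(\epsilon\beta)$ and $C_\beta\ge C_T/(\epsilon\beta^2)$.

For $T$, the Stokes solution with load $a(\mathbf w,\cdot\,;\bar y)$ is $\{\nu(\bar y)\mathbf w/\nu(y),0\}$, because $\mathbf w\in V_0$. By (2.1) and (2.2), $\eta\le\lambda(\|\mathbf w^a\|_V+\|\mathbf w\|_V)$, which gives the second claim. ∎

*Remark 3.1.* The comparison of constants serves only to match the particular values (3.1). The proofs of Theorems 4.1 and 4.2 apply to any constants for which the bound on $S$ and the inequality $\|T\|\le1$ hold.

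## 4. Stochastic regularity

We use standard multi-index notation and set
$$M(y)=C_\alpha\|\{\mathbf u_d,p_d\}\|_{L\times Q}+C_\beta\|\mathbf h(y)\|_H.$$

**Assumption 1.** *The maps $\nu$ and $\mathbf h$ are smooth on $\Gamma$. For every $y\in\Gamma$ there is a vector $\mathbf r=(r_1,\dots,r_N)$ of positive rates such that, for all $\mathbf k\in\mathbb N_0^N\setminus\{\mathbf 0\}$,*
$$C_{\alpha,\beta}\frac{|\partial_y^{\mathbf k}\nu(y)|}{\nu(\bar y)}\le\mathbf r^{\mathbf k},\qquad C_\beta\|\partial_y^{\mathbf k}\mathbf h(y)\|_H\le M(y)\,|\mathbf k|!\,\mathbf r^{\mathbf k}.\tag{4.1}$$

This is Assumption 3 of [4], which is likewise used there only for $\mathbf k\ne\mathbf 0$. The next statement is [4, Theorem 4.1], with the smallest constant that the proof in [4] provides.

**THEOREM 4.1.** *Under Assumption 1, the solution $U:\Gamma\to X$ is smooth. For every $r>1/\log2$, $y\in\Gamma$ and $\mathbf k\in\mathbb N_0^N$,*
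$$\|\partial_y^{\mathbf k}U(y)\|_X\le C\,M(y)\,|\mathbf k|!\,(r\mathbf r)^{\mathbf k},\qquad C=\frac1{2-e^{1/r}}.\tag{4.2}$$

*Proof.* Fix $y$, with its operators $S$ and $T$. For $z\in\Gamma$ put
$$\delta(z)=C_{\alpha,\beta}\frac{\nu(z)-\nu(y)}{\nu(\bar y)},\qquad W(z)=S(\mathbf u_d,p_d,\mathbf h(z)).$$
Since $a(\cdot,\cdot;z)=a(\cdot,\cdot;y)+C_{\alpha,\beta}^{-1}\delta(z)\,a(\cdot,\cdot;\bar y)$, the optimality system at $z$ reads
$$(I+\delta(z)T)\,U(z)=W(z).$$
As $\delta(y)=0$, for $z$ near $y$ we have
$$U(z)=(I+\delta(z)T)^{-1}W(z)=\sum_{j\ge0}(-\delta(z))^j\,T^jW(z).\tag{4.3}$$
Operator inversion is smooth, so $U$ is smooth near $y$. Identity (4.3) also holds for the formal Taylor series at $y$, where only the terms with $j\le|\mathbf k|$ contribute to the coefficient of $(z-y)^{\mathbf k}$.

Write $F\ll\Phi$ if the norm of every Taylor coefficient of $F$ at $y$ is at most the corresponding coefficient of $\Phi$. By the triangle inequality, this relation is preserved by sums and products. Let $s=\sum_nr_n(z_n-y_n)$. By the multinomial theorem,
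$$\text{the coefficient of }(z-y)^{\mathbf k}\text{ in }\sum_ic_is^i\text{ is }\ c_{|\mathbf k|}\,|\mathbf k|!\,\mathbf r^{\mathbf k}/\mathbf k!.\tag{4.4}$$
Thus (4.1) and the bound on $S$ say that $\delta\ll e^s-1$ and $W\ll M(y)/(1-s)$. Since $\|T\|\le1$, (4.3) gives
$$U\ll M(y)\frac{\varphi(s)}{1-s},\qquad\varphi(s)=\sum_{j\ge0}(e^s-1)^j=\frac1{2-e^s}.\tag{4.5}$$
The coefficients $\varphi_i$ of $\varphi$ are nonnegative, $r\ge1$, and $e^{1/r}-1<1$. Therefore the coefficient of $s^k$ in $\varphi(s)/(1-s)$ satisfies
$$\varphi_0+\dots+\varphi_k\le r^k\sum_{i\ge0}\varphi_ir^{-i}=r^k\varphi(1/r)=Cr^k.\tag{4.6}$$
By (4.4), this is (4.2). ∎

The complex region of [4, (4.21)] is defined by one rate vector $\mathbf r$, common to all $y\in\Gamma$. With the norm $|\zeta|_*=\sum_nrr_n|\zeta_n|$ on $\mathbb C^N$, it is
$$\Sigma=\bigcup_{y\in\Gamma}B_y,\qquad B_y=\{z\in\mathbb C^N:|z-y|_*<1\}.$$

**THEOREM 4.2.** *Let Assumption 1 hold with $\mathbf r$ independent of $y$, and let $r>1/\log2$. Then $U$ extends to a holomorphic map from $\Sigma$ to the complexification of $X$.*

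*Proof.* By (4.2) and (4.4), the norms of the terms of degree $j$ in the Taylor series of $U$ at $y$ add up to at most $CM(y)|z-y|_*^j$. The series therefore defines a holomorphic function $U_y$ on $B_y$.

For $z\in\Gamma\cap B_y$, the same estimate along the segment $[y,z]\subset\Gamma$ bounds the Taylor remainder after degree $j-1$ by $C\,|z-y|_*^j\max_{[y,z]}M$. This tends to zero, so $U_y=U$ on $\Gamma\cap B_y$.

If $B_y\cap B_{y'}$ is nonempty, it is open and convex and contains $(y+y')/2\in\Gamma$. It then contains a nonempty subset of $\Gamma$ that is open in $\mathbb R^N$, on which $U_y=U=U_{y'}$. By the identity theorem, $U_y=U_{y'}$ on $B_y\cap B_{y'}$. The functions $U_y$ thus define a single holomorphic extension on $\Sigma$. ∎

*Remark 4.1.* If the constant $C_T$ used in (3.1) is at least $1$, both theorems hold with $r=1$ and $C=2$. Indeed, then $C_{\alpha,\beta}\ge1/(\epsilon\beta^2)$, so (3.4) gives $\|T\|\le\beta$. Also $1/\beta\ge P/\kappa+1\ge4$ by (2.2). We may therefore take $\varphi(s)=\sum_j4^{-j}(e^s-1)^j$ in (4.5), and (4.6) applies with $r=1$ and $\varphi(1)=4/(5-e)<2$.

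No $r<1$ is possible in general. Take $\Gamma=[-1,0]$, constant $\nu$, zero observations and $\mathbf h(y)=\mathbf h_0/(1-y)$, where $(\mathbf h_0,\cdot)_{\partial D_N}\ne0$ in $V'$. Assumption 1 holds with $r_1=1$, while $\|\partial_y^kU(0)\|_X=k!\,\|U(0)\|_X\ne0$.

## 5. Concluding remarks

We have proved the derivative estimate and the analytic extension of [4, Theorems 4.1 and 4.2] under the assumptions of that paper and with its constants. The Riesz theorem, applied to the control variable, replaces the compound saddle point analysis of [4, section 3]. The geometric series (4.3) and the inequality (4.6) replace the differentiated systems, the case distinctions and the two inductions in [4, (4.5)–(4.20)]. The rate and the constant no longer have to be guessed: $\log2$ is the radius of convergence of $1/(2-e^s)$, and $C$ is the value of this function at $1/r$. We have not revisited the discretization error estimates of [4, section 7], which use the regularity theorems as an input.
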